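# When are the $U$-statistics for variance components best unbiased in one-way random effects models?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $U$-test for a variance component splits the sample variance into a within-treatment and a between-treatment statistic. We ask when these three statistics have minimum variance among all unbiased estimators, the laws of the effects and errors being restricted only by finite fourth moments. We treat every one-way design with at least two treatments, at least two observations per treatment and at least five observations in all. Every uniformly best unbiased estimator is almost everywhere a function of the grand mean, so neither variance component has one. When both components are positive, we find all pairs of laws at which each of the three statistics is locally best. There are none in unbalanced designs. In balanced designs with three or more replicates, the condition is normality of the errors. With two replicates there are further solutions, among them binomial errors with negative binomial effects and a family built from Jacobi's theta function. For a fixed number of replicates, we also determine when the loss of efficiency vanishes as the number of treatments grows.

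## 1. Introduction

We work with the one-way random effects model

$$Y_{ij}=b_i+e_{ij},\qquad i=1,\dots,k,\quad j=1,\dots,n_i,\tag{1.1}$$

in which the effects $b_i\sim G$ and the errors $e_{ij}\sim F$ are independent, with variances $\sigma_b^2$ and $\sigma_e^2$. The overall mean is absorbed in $G$ and $F$. Throughout, $k\ge2$, $n_i\ge2$ and $n=\sum n_i\ge5$, the last condition excluding only the $2\times2$ design. The design is balanced if all $n_i$ equal some $m$.

Let $U_n^0$ be the sample variance of all observations and $S_i^2$ that of treatment $i$. Nobre, Singer and Silvapulle [12] base their $U$-test on the decomposition

$$U_n^0=W_n+B_n,\qquad W_n=\sum_i\frac{n_i}{n}S_i^2 .\tag{1.2}$$

Here $W_n$ is unbiased for $\sigma_e^2$ and $B_n$ for a positive multiple of $\sigma_b^2$. In balanced designs, $W_n$ and the suitable multiple $\hat\sigma_b^2$ of $B_n$ are the ANOVA estimators. They are best among quadratic unbiased estimators (Graybill [4]), and best among all unbiased estimators if both laws are assumed normal (Graybill and Wortham [5]).

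In [12], $U_n^0$ is introduced as a uniformly minimum variance unbiased estimator (UMVUE). For independent and identically distributed data this is the theorem of Halmos [6]. We ask what remains of it under (1.1): for which laws are $U_n^0$, $W_n$ and $B_n$ best among *all* estimators that are unbiased without distributional assumptions?

Section 2 gives the answer, and Section 3 shows how large the loss can be in an example. Section 4 discusses related work. The proofs are in the Appendices.

## 2. Optimality of the $U$-statistics

Let $\mathcal P$ consist of all pairs $P=(G,F)$ with finite fourth moments. A Borel statistic $Z$ is *null* if it is integrable with mean zero throughout $\mathcal P$. A statistic $T$, integrable throughout $\mathcal P$, is *locally best* at $P$ if $\mathrm{Var}_P[T]$ is finite and at most $\mathrm{Var}_P[T+Z]$ for every null $Z$. For $T\in L^2(P)$ this means (Lehmann and Scheffé [10]) that

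$$\mathbb E_P[TZ]=0\quad\text{for all null }Z\in L^2(P).\tag{2.1}$$

A UMVUE is locally best at every $P$.

Write $\hat F(t)=\int e^{tx}\,dF(x)$, with $t$ imaginary unless stated otherwise. For an array $t=(t_{ij})$ with row sums $t_{i\cdot}$,

$$\mathbb E[e^{t\cdot Y}]=\prod_i\hat G(t_{i\cdot})\prod_{i,j}\hat F(t_{ij}).$$

Hence, if $t^*$ is a rearrangement of $t$ with the same row sums up to order, the real and imaginary parts of

$$Z_t=e^{t\cdot Y}-e^{t^*\cdot Y}\tag{2.2}$$

are bounded null statistics. Besides permutations within rows, two rearrangements will be important.

**(R1)** One row has length at least 3 and begins with $(x,y)$, and another begins with $(x',y')$, where $x+y=x'+y'$. Exchange the two pairs.

**(R2)** Three rows are $(x_1,x_2+d)$, $(x_2,x_3+d)$, $(x_3,x_1+d)$. Replace them by $(x_2,x_1+d)$, $(x_3,x_2+d)$, $(x_1,x_3+d)$.

Since $n\ge5$, one of these is always available. They leave very little of Halmos' theorem.

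**Theorem 2.1.** *Every UMVUE equals, Lebesgue almost everywhere, a function of the grand mean $\bar Y$. This function is constant if the design is unbalanced. In a balanced design, every function of $\bar Y$ with finite variance throughout $\mathcal P$ is a UMVUE. No nonzero linear combination of $\sigma_b^2$ and $\sigma_e^2$ has a UMVUE.*

We turn to local optimality. For $0\le q<1$ put

$$\Theta_q(x)=\prod_{j\ge0}(1+q^jx)(1+q^{j+1}/x),\qquad \Theta_0(x)=1+x .$$

The following families are understood up to separate translations of $F$ and $G$ and multiplication of both $b_i$ and $e_{ij}$ by the same nonzero constant.

- $\mathcal E_W$: the errors are Poisson and $G$ is arbitrary.
- $\mathcal E_B(\gamma)$, for $\gamma>0$: either $e_{ij}$ and $-b_i$ are both Poisson, with arbitrary means, or
$$\hat F(t)\propto\Theta_q(\theta e^t)^N,\qquad \hat G(s)\propto\Theta_q(-\theta^2e^s)^{-N/\gamma},\tag{2.3}$$
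for an integer $N\ge1$ and some $0\le q<\theta^2<1$, $\theta>0$.
- $\mathcal E_U$: for some $\beta\ge0$, $\lambda>0$, $r>0$ and $0\le\varrho<1$,
$$\log\hat F(t)=\frac{\beta t^2}{2}+\lambda\{\varrho(e^t-1)+e^{-t}-1\},\qquad \log\hat G(s)=r\sum_{j\ge1}\frac{\varrho^{j-1}}{j}(e^{js}-1).\tag{2.4}$$

The transforms in (2.3) do define probability laws. By Jacobi's triple product, $F$ is the $N$-fold convolution of the discrete normal law with masses proportional to $\theta^jq^{j(j-1)/2}$, $j\in\mathbb Z$. Expanding the logarithm shows that $G$ is compound Poisson, with jumps $j$ and $-j$ at the rates

$$\frac{N\theta^{2j}}{\gamma j(1-q^j)}\quad\text{and}\quad\frac{N(q/\theta^2)^j}{\gamma j(1-q^j)},\qquad j\ge1 .$$

For $q=0$, the errors are binomial with odds $\theta$, and the effects are negative binomial with size $N/\gamma$ and ratio $\theta^2$.

**Theorem 2.2.** *Let $P\in\mathcal P$ have $\sigma_b^2>0$ and $\sigma_e^2>0$.*

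*(i) In an unbalanced design, none of $W_n$, $B_n$, $U_n^0$ is locally best at $P$.*

*(ii) In a balanced design with $m\ge3$, each of them is locally best at $P$ if and only if $F$ is normal.*

*(iii) In a balanced design with $m=2$, they are locally best at $P$ if and only if $F$ is normal or $P$ belongs, respectively, to $\mathcal E_W$, $\mathcal E_B\big(2k/(2k-1)\big)$, $\mathcal E_U$.*

Normality of the effects plays no part. The next result identifies the laws at which the loss persists in large samples.

**Theorem 2.3.** *Let $P$ be as in Theorem 2.2, let the design be balanced with $m$ fixed, and let $k\to\infty$. For $T=W_n$, $B_n$ or $U_n^0$, put*

$$\mathrm{eff}_k(T)=\inf_{Z\ \mathrm{null}}\mathrm{Var}_P[T+Z]\big/\mathrm{Var}_P[T].$$

*Then $\mathrm{eff}_k(T)\to1$ if $F$ is normal, or if $m=2$ and $P$ belongs, respectively, to $\mathcal E_W$, $\mathcal E_B(1)$, $\mathcal E_U$. In all other cases $\limsup_k\mathrm{eff}_k(T)<1$.*

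For example, with two replicates and Bernoulli$(1/3)$ errors, $\hat\sigma_b^2$ is asymptotically efficient in this sense for exactly one nondegenerate law of the effects, up to translation: the geometric law with ratio $1/4$.

## 3. Numerical results

Take $m=3$ and let $K_i=(Y_{i1}-Y_{i2})^2Y_{i3}+(Y_{i2}-Y_{i3})^2Y_{i1}+(Y_{i3}-Y_{i1})^2Y_{i2}$. Since $\mathbb E[K_i]=6\sigma_e^2\,\mathbb E[Y_{11}]$, the statistic

$$Z=\frac1k\sum_iK_i-\frac{6}{k(k-1)}\sum_{i\ne i'}S_i^2\bar Y_{i'\cdot}$$

is null. Suppose that the effects are centered normal and the errors centered exponential with variance one. Dropping the index $i$, the kernels of the Hájek projections of $\hat\sigma_b^2$ and $Z$ are

$$b^2+\tfrac23\,b\sum_je_j+\tfrac13\sum_{j<j'}e_je_{j'}\qquad\text{and}\qquad 6b(S^2-1)+\sum_{j\ne j'}(e_j^2-1)e_{j'}-6e_1e_2e_3 .$$

Their variances are $2\sigma_b^4+4\sigma_b^2/3+1/3$ and $108(1+\sigma_b^2)$, and their covariance is $4+8\sigma_b^2$. Table 1 compares $\hat\sigma_b^2$ with $\hat\sigma_b^2-cZ$ for the best $c$. This $c$ depends on $\sigma_b^2$, but every fixed $c$ gives an estimator that is unbiased throughout $\mathcal P$.

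**Table 1.** *Limits of $k$ times the variance*

| $\sigma_b^2$ | $\hat\sigma_b^2$ | $\hat\sigma_b^2-cZ$ | Reduction |
|---|---|---|---|
| 0.2 | 0.680 | 0.438 | 36% |
| 0.5 | 1.500 | 1.105 | 26% |
| 1.0 | 3.667 | 3.000 | 18% |

## 4. Discussion and conclusion

The restriction to quadratic estimators in Graybill's theorem cannot be dropped. When both variance components are positive, Theorem 2.2 lists exactly the laws at which it is harmless for the three statistics in (1.2). We have not treated the $2\times2$ design, nor computed the smallest attainable variance outside these families.

Part (ii) of that theorem resembles the characterization of normality by optimality of the sample mean, due to Kagan, Linnik and Rao [8]. Bondesson [1] studies the scarcity of UMVUEs in location families. The corresponding question for regression coefficients is debated by Hansen [7] and by Pötscher and Preinerstorfer [13]. Wu, Stute and Zhu [15] study moment estimators in mixed models without normality. The factorization behind (2.2) also underlies Kotlarski's identification theorem [9].

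Equation (B.4) below is a case of a determinantal equation arising in the quantum three-body problem. Its solutions by Weierstrass functions are known; see Buchstaber and Perelomov [3] and Braden and Byatt-Smith [2]. We solve the case we need directly, using only the two derivatives that fourth moments provide. The contribution here is the reduction of the estimation problem to this equation, the identification of the solutions that are probability laws, and the proof of optimality at each of them.

## Appendix A: Proof of Theorem 2.1

For complex measures $G,F$ with finite fourth absolute moments, let $P_{G,F}$ be the image of $G^{\otimes k}\otimes F^{\otimes n}$ under (1.1).

**Lemma A.1.** *If $Z$ is null, then $\int Z\,dP_{G,F}=0$ for all such measures. If also $Z\in L^2(P)$ for some $P\in\mathcal P$, then under $P$*

$$\mathbb E\Big[Z\sum_i\varphi(b_i)\Big]=\mathbb E\Big[Z\sum_{i,j}\varphi(e_{ij})\Big]=0\tag{A.1}$$

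*for square integrable $\varphi$, and $\mathbb E[Z\mid\bar Y]=0$ if the design is balanced.*

*Proof.* Write $G$ and $F$ as linear combinations of probability measures. The integral exists because $Z$ is integrable under mixtures of these measures. It is a polynomial in the coefficients which vanishes when they are positive, and so it vanishes identically.

For bounded $\varphi$, (A.1) is the coefficient of $\delta$ obtained from $(1+\delta\varphi)\,dG$ or $(1+\delta\varphi)\,dF$. The general case follows by $L^2$ approximation. In a balanced design, the measures $e^{tx/k}dG(x)$ and $e^{tx/n}dF(x)$ give $\mathbb E[Ze^{t\bar Y}]=0$ for all imaginary $t$. □

By (2.1), the lemma proves the third assertion of the theorem.

Now let $T$ be a UMVUE. Let $\pi$ be a permutation of the cells that acts within rows, or as in (R1) or (R2). Let $\mathcal L$ be the space of imaginary arrays to which this rearrangement applies, all other entries being free. On $\mathcal L$, the $n$ entries are distinct linear forms, and so are the $k$ row sums.

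For $t\in\mathcal L$ and $t^*=\pi t$, the product $TZ_t$ is null by (2.1). Apply Lemma A.1 to $G=\sum\alpha_i\delta_{b_i}$ and $F=\sum\beta_{ij}\delta_{e_{ij}}$, and extract the coefficient of $\prod\alpha_i\prod\beta_{ij}$. Write $\mathbf b$ for the array with row $i$ constantly equal to $b_i$, and note that $\pi t\cdot\mathbf b=t\cdot\mathbf b$. We obtain

$$\sum_{\tau,\nu}\{T(\tau\mathbf b+\nu\mathbf e)-T(\tau\mathbf b+\pi\nu\mathbf e)\}\,e^{t\cdot(\tau\mathbf b+\nu\mathbf e)}=0,\qquad t\in\mathcal L,$$

where $\tau$ permutes the $k$ effects and $\nu$ the $n$ errors.

For almost every $(\mathbf b,\mathbf e)$ the exponents are distinct linear forms on $\mathcal L$, so every coefficient vanishes. Thus

$$T(y)=T(\pi y+\mathbf b-\pi\mathbf b)$$

for almost every $(\mathbf b,y)$. The function $T$ is locally integrable, being integrable under normal laws, and translation is continuous in $L^1_{\rm loc}$. The identity therefore holds for every $\mathbf b$ and almost every $y$. Hence $T$ is invariant, almost everywhere, under $\pi$ and under the translations by $\mathbf b-\pi\mathbf b$.

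Conjugating a suitable within-row transposition by (R1) joins a row of length at least 3 to any other row. If all $n_i=2$, conjugation by (R2) joins any two rows. So $T$ is invariant under all permutations of the cells.

The directions along which $T$ is translation invariant consequently form a permutation invariant subspace. It contains a nonconstant vector $\mathbf b-\pi\mathbf b$. Subtracting from this vector its image under a transposition shows that the subspace contains a difference of two coordinate vectors, and hence all vectors with sum zero. Therefore $T=\phi(\bar Y)$ almost everywhere.

Suppose that $n_1\ne n_2$. Under normal laws with positive variances and overall mean $\mu$, the null statistic $Y_{11}-Y_{21}$ has covariance $(n_1-n_2)\sigma_b^2/n\neq0$ with $\bar Y$. By (2.1), $\mathbb E[\phi(\bar Y)(\bar Y-\mu)]=0$ for all $\mu$, so $\mathbb E[\phi(\bar Y)]$ does not depend on $\mu$. Completeness of the normal location family makes $\phi$ constant almost everywhere.

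In any design, the same completeness argument applies if $T$ is unbiased for $c_1\sigma_b^2+c_2\sigma_e^2$. It forces $c_1=c_2=0$. □

## Appendix B: Proof of Theorem 2.2

Put $f=(\log\hat F)'$, $g=(\log\hat G)'$, $u=f'$ and $v=g'$, near zero on the imaginary axis. The functions $u$ and $v$ are $C^2$, and their derivatives at zero are real, being cumulants.

For a random variable $T$, let $\Psi_T(t)=\mathbb E[Te^{t\cdot Y}]/\mathbb E[e^{t\cdot Y}]$. If $T$ is orthogonal to the statistics (2.2), then

$$\Psi_T(t)=\Psi_T(t^*).\tag{B.1}$$

Translations and rescalings of the data preserve the class of null statistics, so we may center or rescale when convenient.

### B.1. Unbalanced designs

Center $F$ and $G$, and let $n_1\ne n_2$. With $M_{ij}=g(t_{i\cdot})+f(t_{ij})$,

$$\Psi_{Y_{ij}Y_{i'j'}}=M_{ij}M_{i'j'}+v(t_{i\cdot})\mathbf 1\{i=i'\}+u(t_{ij})\mathbf 1\{i=i',\,j=j'\}.$$

We use the expressions

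$$nW_n=\sum_{i,j} Y_{ij}^2-\sum_i\frac{2}{n_i-1}\sum_{j<j'}Y_{ij}Y_{ij'},\qquad (n-1)U_n^0=\sum_{i,j} Y_{ij}^2-n\bar Y^2 .$$

First place $(x,-x)$ in row $i$ and zeros elsewhere. Then $\Psi_{U_n^0}$ does not depend on $i$, while $\Psi_{W_n}$ depends on $i$ only through $-2f(x)f(-x)/\{n(n_i-1)\}$. Since $f(x)\sim\sigma_e^2x$, (B.1) fails for $W_n$ and for $B_n=U_n^0-W_n$.

Next place a single entry $x$ in row 1 or in row 2, and, if $k\ge3$, a single entry $y$ in row 3. The two values of $\Psi_{(n-1)U_n^0}$ differ by

$$\frac{n_1-n_2}{n}\Big[(n-n_1-n_2)\{v(x)-v(0)+g(x)^2\}-2g(x)\{f(x)+n_3g(y)+f(y)\}\Big],$$

where the terms in $y$ are absent if $k=2$. If $k=2$, the bracket is $-2g(x)f(x)$, which is nonzero for small $x\ne0$. If $k\geq3$, it varies with $y$. This proves (i).

### B.2. Reduction in balanced designs

Each statistic has the form $\lambda_1\mathrm{SQ}(b)+\lambda_2\mathrm{SQ}(e)$, where

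$$\mathrm{SQ}(b)=m\sum_i\bar Y_{i\cdot}^2-n\bar Y^2,\qquad \mathrm{SQ}(e)=\sum_{i,j} Y_{ij}^2-m\sum_i\bar Y_{i\cdot}^2 .$$

By Lemma A.1, the terms $\bar Y^2$, $\sum b_i^2$ and $\sum e_{ij}^2$ are orthogonal to all null statistics in $L^2(P)$. Substituting (1.1) and discarding them leaves

$$R=\sum_i\Big\{\epsilon\sum_{j<j'}e_{ij}e_{ij'}+\gamma\, b_i\sum_je_{ij}\Big\},\qquad \epsilon=\frac{2(\lambda_1-\lambda_2)}m,\quad\gamma=2\lambda_1 .\tag{B.2}$$

For $B_n$, the pair $(\lambda_1,\lambda_2)$ is proportional to $(1/(k-1),-1/(n-k))$. So, up to a common factor, $(\epsilon,\gamma)$ is $(1,0)$ for $W_n$, $(1,m(n-k)/(n-1))$ for $B_n$, and $(0,1)$ for $U_n^0$. Parts (ii) and (iii) thus follow from the next result.

**Proposition B.1.** *Let the design be balanced and both variances positive. Let $(\epsilon,\gamma)$ be $(1,0)$, $(1,\gamma)$ with $\gamma>0$, or $(0,1)$, and let $\mathcal E$ be, respectively, $\mathcal E_W$, $\mathcal E_B(\gamma)$ or $\mathcal E_U$. If $F$ is normal, or if $m=2$ and $P\in\mathcal E$, then $R$ is orthogonal to all null statistics in $L^2(P)$. Otherwise it is correlated with some bounded null statistic.*

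Translating $F$ or $G$ changes $R$ only by a combination of $1$, $\sum b_i$ and $\sum e_{ij}$, so it does not affect these statements. Note that $\Psi_R(t)=\sum_i\Phi(t_{i1},\dots,t_{im})$, where

$$\Phi(t_1,\dots,t_m)=\epsilon\sum_{j<j'}f(t_j)f(t_{j'})+\gamma\, g\Big(\sum_j t_j\Big)\sum_j f(t_j).\tag{B.3}$$

### B.3. Necessity

Assume that (B.1) holds for $R$. We use a classical fact (Lukacs [11], Chapter 7). If $\hat F$ agrees near zero with a holomorphic function, then $\hat F$ is finite on a maximal open real interval around zero and holomorphic in the vertical strip over it. Finite endpoints of the interval are singular points.

On that interval $u$ is the variance of an exponential tilt of $F$. This gives the following *positivity principle*: if $u$ continues analytically along a real interval containing zero, then $\hat F$ is finite and $u>0$ on that interval. The same holds for $\hat G$ and $v$. In particular, $F$ is normal if $u$ is constant near zero.

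**The case $m\ge3$.** Center both laws and put $s=x+y$. Apply (R1) to the rows $(x,y,z,0,\dots)$ and $(s,0,\dots)$. It shows that

$$\{f(x)+f(y)-f(s)\}\{\epsilon f(z)+\gamma g(s+z)\}$$

does not depend on $z$. The derivative of the second factor at $z=0$ is $\epsilon u(0)+\gamma v(s)$, which is nonzero for small $s$. Hence $f$ is additive near zero, and $F$ is normal.

**The case $m=2$.** Apply (R2) and differentiate at $d=0$. With $D=(\partial_x-\partial_y)\Phi(x,y)$, the symmetry of $\Phi$ gives

$$D(x_1,x_2)+D(x_2,x_3)+D(x_3,x_1)=0,$$

so that $\partial_x\partial_yD=0$. With $w=\gamma v$ and $s=x+y$, this reads

$$\epsilon\{u'(x)u(y)-u(x)u'(y)\}+w'(s)\{u(x)-u(y)\}+w(s)\{u'(x)-u'(y)\}=0.\tag{B.4}$$

Applying $\partial_x-\partial_y$ once more gives

$$\epsilon\{u''(x)u(y)-2u'(x)u'(y)+u(x)u''(y)\}+w'(s)\{u'(x)+u'(y)\}+w(s)\{u''(x)+u''(y)\}=0.\tag{B.5}$$

Write $u_j=u^{(j)}(0)$ and $w_0=w(0)$. If $\gamma=0$, (B.4) at $y=0$ gives $u(t)=u_0e^{u_1t/u_0}$. Then $F$ is normal or a translated multiple of a Poisson law, as required. From now on $\gamma>0$.

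**Lemma B.2.** *If $F$ is not normal, then $u_1\ne0$, and $u$ and $w$ extend holomorphically near zero. With $X=u-u_0$, $V=w+\epsilon u_0$, $V_0=V(0)>0$ and $c=u_2/u_1$, there is a real $\alpha$ such that*

$$X'^2=(u_1+cX)^2+\alpha X^2(\epsilon X+V_0),\qquad V'=\epsilon u_1-cV-\frac{\alpha}{2u_1}XV^2 .\tag{B.6}$$

*If $\epsilon=1$, then $u'^2=\Pi(u)$ and $w'^2=\Pi(-w)$, where*

$$\Pi(z)=\{u_1+c(z-u_0)\}^2+\alpha(z-u_0)^2(z+w_0).\tag{B.7}$$

*Proof.* At $y=0$, (B.4) and (B.5) become

$$(XV)'=u_1(\epsilon X+V),\qquad (X'V)'+u_1V'-2\epsilon u_1X'+u_2(\epsilon X+V)=0 .$$

If $u_1=0$, the first equation gives $X\equiv0$, and $F$ is normal. Otherwise, substitute the first equation in the second and integrate. With $\ell=u_1+cX$ and $H=u_1(\epsilon X+V_0)-\ell V$, we find

$$(X'+\ell)V=2u_1(\epsilon X+V_0),\qquad (X'-\ell)V=2H,\qquad XV'=X(\epsilon u_1-cV)-2H.\tag{B.8}$$

Since $H'=X'(\epsilon u_1-cV)-\ell V'$, it follows that

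$$XH'=(X'-\ell)XV'+2HX'=2H(XV'/V+X').$$

So $H/(XV)^2$ is constant on each side of zero. As $H$ is $C^2$, both constants equal the real number $H''(0)/(2u_1^2V_0^2)$, which we denote by $\alpha/(4u_1)$. The product of the first two equations in (B.8), and the third equation, now give (B.6).

Because $X'(0)\ne0$, the first equation in (B.6) is a regular analytic differential equation near zero. Hence $X$ extends holomorphically, and so does $V$ by (B.8).

Finally let $\epsilon=1$. Square the second equation in (B.6) and use

$$\frac{\alpha X^2V^2}{4u_1}=H=X(u_1-cV)+u_1(V_0-V).$$

The result is $V'^2=(u_1-cV)^2+\alpha V^2(V_0-V)$, which is $w'^2=\Pi(-w)$. □

It remains to decide which solutions come from probability laws. Assume that $F$ is not normal.

**Solutions for $\epsilon=0$.** By (B.6), $X''=u_2+\kappa X$ with $\kappa=c^2+\alpha V_0$. So $u$ and $\hat F$ are entire.

If $\kappa=0$, then $\log\hat F$ is a polynomial of degree 3 or 4, which Marcinkiewicz's theorem [11] excludes. If $\kappa<0$, then $\log\hat F(t)$ is a quadratic plus $A\cos(\omega t+\omega')$, with $A>0$. At a real $t$ where the cosine equals 1, $|\hat F(t+\mathrm i\tau)|\to\infty$ as $\tau\to\infty$. This contradicts $|\hat F(t+\mathrm i\tau)|\le\hat F(t)$.

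Thus $\kappa>0$, and after rescaling $u=\beta+A_+e^t+A_-e^{-t}$. Positivity gives $A_\pm\ge0$, and $|\hat F(2\pi\mathrm i)|=e^{-2\pi^2\beta}$ gives $\beta\ge0$. Since $A_+-A_-=u_1\ne0$, we may reflect so that $\varrho=A_+/A_-<1$.

By (B.5) at $x=y$, the product $w(2x)u'(x)^2$ is constant. Hence $v(s)=re^s/(1-\varrho e^s)^2$ with $r>0$. This is (2.4).

**Solutions for $\epsilon=1$.** Suppose first that $\alpha=0$, so that $X'=u_1+cX$ and $V'=u_1-cV$. If $c=0$, then $u$ is linear and nonconstant, which violates positivity. Otherwise $u=\beta+Ae^{ct}$ and $w=-\beta+A'e^{-cs}$ for some constants, and positivity forces $\beta=0$. This is the Poisson pair in $\mathcal E_B(\gamma)$.

Now let $\alpha\ne0$. Then $w$ is nonconstant, by (B.6). If $\Pi$ were positive on $[0,u_0]$, the real solution of $u'^2=\Pi(u)$ would reach zero in finite time, violating positivity. Since $\Pi(u_0)=u_1^2>0$, there is therefore a root of $\Pi$ in $[0,u_0)$. By (B.7) this requires $\alpha<0$. It follows that $\Pi$ has three real roots, which satisfy

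$$-w_0\le z_1\le z_2<u_0<z_3,\qquad z_2\ge0 .$$

Put $N=-4/\alpha$ and $\beta_0=(z_1+z_2+z_3)/3$. Both $p=(\beta_0-u)/N$ and $p=(\beta_0+w)/N$ solve Weierstrass' equation

$$p'^2=4\prod_{j=1}^3\{p-(\beta_0-z_j)/N\}.$$

The first lies on the bounded real branch and the second on the unbounded one.

We use standard properties of $\wp$ (Whittaker and Watson [14], Chapter XX). The period lattice is rectangular. Rescale so that the imaginary period is $2\pi\mathrm i$, and let $L\in(0,\infty]$ be the real period, with $L=\infty$ when $z_1=z_2$. Then, for some real $a$ and $a'$,

$$u(t)=\beta_0-N\wp(t-a-\pi\mathrm i),\qquad w(s)=N\wp(s-a')-\beta_0,\tag{B.9}$$

$$\wp(t)=\text{const}+\sum_{j\in\mathbb Z}\Big\{2\sinh\frac{t+jL}{2}\Big\}^{-2},$$

where only $j=0$ occurs if $L=\infty$.

The function $u$ is analytic on the real line, so $\hat F$ is entire. The pole of $u$ at $a+\pi\mathrm i$ corresponds to a zero of $\hat F$ of order $N$. Hence $N$ is an integer.

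To locate $a'$, put $x=y$ in (B.5). This gives the meromorphic identity

$$u''(x)\{u(x)+w(2x)\}=u'(x)\{u'(x)-w'(2x)\}.$$

We have $u(a)=z_3$, $u'(a)=0$ and $u''(a)\ne0$. If $w$ were finite at $2a$, then $-w(2a)=z_3$, whereas $-w\le z_1$ on the real line. So $2a$ is a pole of $w$, and we may take $a'=2a$. Zero is not a pole. Changing $a$ by a period and reflecting if necessary, we may therefore assume that $0<2a<L$.

Put $q=e^{-L}$ and $\theta=e^{-a}$, so that $q<\theta^2<1$. Integrating (B.9) twice gives, apart from translations,

$$\hat F(t)\propto e^{\beta t^2/2}\,\Theta_q(\theta e^t)^N,\qquad \hat G(s)\propto e^{-\beta s^2/(2\gamma)}\,\Theta_q(-\theta^2e^s)^{-N/\gamma},$$

with the same real $\beta$ in both. Thus $|\hat F(2\pi\mathrm i)|=e^{-2\pi^2\beta}$ and $|\hat G(2\pi\mathrm i)|=e^{2\pi^2\beta/\gamma}$. Both are at most 1, so $\beta=0$, and we have (2.3).

### B.4. Sufficiency

Let $Z\in L^2(P)$ be null.

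**Normal components.** Suppose that $e_{ij}=\xi_{ij}+e'_{ij}$, with independent summands and $\xi_{ij}\sim\mathcal N(0,\beta)$, $\beta>0$. Let $\xi_{i\cdot}=\sum_j\xi_{ij}$.

For bounded $\varphi$, let $G_1$ be the law of $b_1+\tau\varphi(b_1)$. Apply Lemma A.1 to $(G+\delta G_1,F)$ and take the coefficient of $\delta$. Absorbing the shift in the normal variables, we get

$$\mathbb E\Big[Z\sum_i\exp\Big\{\frac{\tau\varphi(b_i)\xi_{i\cdot}}{\beta}-\frac{m\tau^2\varphi(b_i)^2}{2\beta}\Big\}\Big]=0 .$$

The exponentials are smooth in $\tau$ as elements of $L^2$. Differentiate once at $\tau=0$ and let $\varphi$ approximate the identity function. Then take $\varphi=1$ and differentiate twice. This yields

$$\mathbb E\Big[Z\sum_i b_i\xi_{i\cdot}\Big]=\mathbb E\Big[Z\sum_i\xi_{i\cdot}^2\Big]=0.\tag{B.10}$$

Together with (A.1), this gives $\mathbb E[ZR]=0$ when $F$ is normal.

**The exceptional families.** Let $m=2$ and $s=x+y$. Suppose that

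$$\Phi(x,y)=\chi(s)+\eta(x)+\eta(y),\tag{B.11}$$

where $\chi\hat G$ and $\eta\hat F$ are transforms of complex measures $G_1$ and $F_1$ with finite fourth absolute moments. The coefficient of $\delta$ in $P_{G+\delta G_1,F+\delta F_1}$ has transform $\mathbb E[Re^{t\cdot Y}]$, so it is the measure $\mathbb E[R;\,Y\in\cdot\,]$. Lemma A.1 then gives $\mathbb E[ZR]=0$.

We verify (B.11) in each case. Exponential functions $\chi$ and $\eta$ are allowed, since they correspond to translates of $G$ and $F$.

(a) For Poisson errors, $f(t)=\lambda e^t$, so $f(x)f(y)=\lambda^2e^s$. This settles $\mathcal E_W$.

(b) If also $-b_i$ is Poisson, then $g(s)=-\lambda'e^{-s}$ and $g(s)\{f(x)+f(y)\}=-\lambda\lambda'(e^{-x}+e^{-y})$.

(c) For (2.4), equation (B.10) removes the normal part from $R$. In $\Phi$ we may thus replace $f(t)$ by $\lambda(\varrho e^t-e^{-t})$. Since $g(s)=re^s/(1-\varrho e^s)$, what remains is $-\lambda r(e^x+e^y)$.

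(d) For (2.3), equation (B.9) holds with $a'=2a$. With Weierstrass' function $\zeta$, for which $\zeta'=-\wp$, it gives

$$f(x)+f(y)+\gamma g(s)=C+N\{\zeta(x-a-\pi\mathrm i)+\zeta(y-a-\pi\mathrm i)+\zeta(2a+2\pi\mathrm i-s)\}$$

for a constant $C$. The three arguments sum to zero. The Frobenius–Stickelberger formula ([14], §20.41) states that $\{\sum\zeta(t_j)\}^2=\sum\wp(t_j)$ when $t_1+t_2+t_3=0$, and it persists as $L\to\infty$. Therefore

$$\{f(x)+f(y)+\gamma g(s)-C\}^2=N\{w(s)-u(x)-u(y)\}+\text{const}.$$

Expanding the square gives (B.11), with

$$2\eta=2Cf-f^2-Nu,\qquad 2\chi=2C\gamma g-\gamma^2g^2+N\gamma v+\text{const}.$$

Write $\hat F=\phi^N$, where $\phi$ is the transform of the discrete normal law. Then

$$2\eta\hat F=(2CN\phi'-N^2\phi'')\phi^{N-1},$$

which is the transform of a measure with all moments. So is $\chi\hat G$, because $g$ and $v$ are the transforms of the jump measure of $G$ weighted by $j$ and by $j^2$, and the jump rates decay geometrically.

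This completes the proofs of Proposition B.1 and Theorem 2.2. □

## Appendix C: Proof of Theorem 2.3

Center $F$ and $G$, and replace $B_n$ by its multiple

$$\hat\sigma_b^2=\frac1k\sum_i\binom m2^{-1}\sum_{j<j'}Y_{ij}Y_{ij'}-\frac1{k(k-1)}\sum_{i\ne i'}\bar Y_{i\cdot}\bar Y_{i'\cdot}.$$

Each of the three statistics can be written as $T=\bar\psi+\Delta$, where $\bar\psi=k^{-1}\sum_i\psi_i$ and $\mathbb E[\Delta^2]=O(k^{-2})$. Here $\psi_i$ is, respectively,

$$S_i^2,\qquad \binom m2^{-1}\sum_{j<j'}Y_{ij}Y_{ij'},\qquad m^{-1}\sum_jY_{ij}^2 .$$

Apart from multiples of $\sum b_i^2$ and $\sum e_{ij}^2$, the sum $\sum\psi_i$ is a nonzero multiple of (B.2), with $(\epsilon,\gamma)=(1,0)$, $(1,m-1)$ or $(0,1)$. In each case $\mathrm{Var}[\psi_1]>0$, and $k\,\mathrm{Var}[T]\to\mathrm{Var}[\psi_1]$.

In the cases listed in the theorem, Proposition B.1 shows that $\bar\psi$ is orthogonal to every null $Z\in L^2(P)$. Hence, uniformly in $Z$,

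$$\mathrm{Var}[T+Z]^{1/2}\ge\mathrm{Var}[\bar\psi]^{1/2}-O(k^{-1}),$$

and $\mathrm{eff}_k(T)\to1$.

In all other cases, Proposition B.1 with three treatments provides a bounded null statistic $Z_3$ such that $\delta=\mathbb E[Z_3(\psi_1+\psi_2+\psi_3)]\ne0$. Let $\bar Z$ be the average of its values on $\lfloor k/3\rfloor$ disjoint triples of treatments. Then $\bar Z$ is null, $\mathrm{Cov}[\bar\psi,\bar Z]=\delta/k$ and $k\,\mathrm{Var}[\bar Z]\to3\,\mathrm{Var}[Z_3]$. Taking $c=\delta/(3\,\mathrm{Var}[Z_3])$, we obtain

$$k\,\mathrm{Var}[T-c\bar Z]\to\mathrm{Var}[\psi_1]-\frac{\delta^2}{3\,\mathrm{Var}[Z_3]}<\mathrm{Var}[\psi_1].\qquad\square$$
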